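# A SHORT CONVERGENCE PROOF FOR THE IMPLICITLY RESTARTED LANCZOS METHOD WITH LEJA SHIFTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Calvetti, Reichel and Sorensen bounded the rate at which the subspaces of the implicitly restarted Lanczos method approach eigenvectors of a symmetric matrix, when the shifts are weighted Leja points for a fixed interval. Their proof quotes the $m$th root asymptotics of Leja polynomials, and these asymptotics contain most of the difficulty. This paper gives a short proof that includes them. The only analytic tools are the mean value of a polynomial on the unit circle, the power series of the logarithm and the Cauchy–Schwarz inequality. The proof covers multiple eigenvalues and yields an explicit bound after finitely many shifts. The rate is stated as an upper limit, and an example shows that the ordinary limit need not exist.

**Key words.** Lanczos method, Leja points, polynomial filter, rate of convergence.

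**AMS subject classification.** 65F15.

## 1. Introduction.

The Implicitly Restarted Lanczos (IRL) method approximates a few eigenpairs of a large symmetric matrix from Krylov subspaces of small dimension. Each restart multiplies the initial vector by a polynomial in the matrix, whose zeros are called shifts. Calvetti, Reichel and Sorensen [5] proposed weighted Leja points for an interval $\mathbf K$ as shifts. Their main result [5, Theorem 3.4] bounds the rate of convergence, for fixed $\mathbf K$ and in exact arithmetic, in terms of the Green function for $\mathbf K$. The purpose of the present paper is to prove this theorem from first principles.

The proof in [5] reduces a Krylov basis by inverting a Vandermonde block, with a separate argument for multiple eigenvalues. It then applies asymptotic formulas for Leja polynomials [5, Lemma 3.2], which are quoted from Leja [7] and Reichel [11]. The usual derivation of these formulas compares the Vandermonde determinant of the Leja points with the transfinite diameter, and identifies the latter with the capacity. One must then pass from the determinant to a single polynomial, both on and off $\mathbf K$. Modern accounts do so by weak\* compactness and uniqueness of the equilibrium measure; see [3, 13]. Götz [6] and Pritsker [10] obtain quantitative results for general sets by potential theory. Sharper bounds on an interval follow from the estimates of Lebesgue constants by Andrievskii and Nazarov [1] and Pouchol [9], which require a separation estimate for the points and a considerably longer argument.

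The proof below needs no determinants, transfinite diameter, limit measures or separation estimates. We attach a vector to each Leja point, and observe that the Leja condition bounds from above the inner product of each vector with the sum of its predecessors. The sum therefore grows slowly. One application of the Cauchy–Schwarz inequality then bounds the Leja polynomial from above and from below at the same time.

We remark that the ingredients have precedents. The closest is Brown and Steinerberger [4, Corollary 1], who combine such a growth estimate with the Cauchy–Schwarz inequality for greedy sequences on the circle. They follow Pausinger [8] for the first step and credit Shparlinski with the second. Their corollary requires a bounded kernel, and so excludes the logarithmic kernel of Leja points. The Fourier series of that kernel is used for discrepancy bounds by Steinerberger [15]. Smoothing a singular kernel is customary in energy estimates, see, e.g., [10], and the inequality (3.7) that does this here is a form of an observation of Schur; see [14]. Removing the other wanted eigenvectors by a fixed polynomial is a standard device in Krylov subspace theory; see Saad [12] and, for restarted methods, Beattie, Embree and Rossi [2]. Our contribution is to combine these ideas into a short and complete proof. We claim no novelty for the order of the error term.

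Section 2 fixes the notation, and Section 3 contains the entire proof. The examples of Section 4 concern the formulation of the theorem and are not used in its proof. Section 5 contains concluding remarks.

## 2. The subspaces of the IRL method.

Let $A\in\mathbf R^{n\times n}$ be symmetric with largest eigenvalue $\lambda_n$. Let $l\ge1$, and denote the $l+1$ smallest distinct eigenvalues of $A$ by
$$
\hat\lambda_1<\hat\lambda_2<\dots<\hat\lambda_{l+1}.
$$
Shifts $z_0,z_1,\dots$ define the polynomial filters
$$
\psi_m(z)=\prod_{k=0}^{m-1}(z-z_k),\qquad \psi_0=1. \tag{2.1}
$$
After $m$ shifts, the IRL method has replaced the initial vector $v_1$ by a multiple of $v_m^+=\psi_m(A)v_1$. The subspace to be studied is
$$
\mathbf E_l(A,v_m^+)=\operatorname{span}\{v_m^+,Av_m^+,\dots,A^{l-1}v_m^+\}=\{q(A)v_m^+:\ \deg q<l\}. \tag{2.2}
$$
Distances and vector norms are Euclidean.

Let $\hat u_j$ be the orthogonal projection of $v_1$ onto $\operatorname{Ker}(A-\hat\lambda_jI)$. As in [5], we assume that $\hat u_1,\dots,\hat u_l$ are nonzero. If $\hat\lambda_j$ is simple, then every associated eigenvector is a multiple of $\hat u_j$, and the scaling does not affect $m$th root rates. If $\hat\lambda_j$ is multiple, then $\hat u_j$ is the eigenvector selected in the proof in [5]. No other direction in the eigenspace can be approximated, because the projection of (2.2) onto the eigenspace lies in $\operatorname{span}\{\hat u_j\}$.

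## 3. Leja shifts and the rate of convergence.

Let $\mathbf K=[a,b]$ with $a<b$, and put $c=(b-a)/4$. Every $z\in\mathbf C$ has a representation
$$
z=\frac{a+b}{2}+c\,(\zeta+\zeta^{-1}),\qquad 0<|\zeta|\le1, \tag{3.1}
$$
and we set $G(z)=-\ln|\zeta|$. This is the Green function [5, (3.2)], extended by zero on $\mathbf K$. For real $x$, the value $G(x)$ is written $G(x,0)$ in [5]. Since $\cosh G(x)=(a+b-2x)/(b-a)$ for $x\le a$, the function $G$ is positive on $(-\infty,a)$ and nonincreasing on $(-\infty,b]$.

Let $w$ be a continuous weight function with $0<\alpha\le w\le\beta$ on $\mathbf K$. The points $z_0,z_1,\ldots\in\mathbf K$ are weighted Leja points if $z_k$ maximizes $w|\psi_k|$ over $\mathbf K$ for every $k\ge1$. We allow any $z_0\in\mathbf K$. With $\tau=\alpha/\beta$, these points satisfy
$$
|\psi_k(z_k)|\ge\tau\max_{z\in\mathbf K}|\psi_k(z)|,\qquad k\ge0. \tag{3.2}
$$
Introduce
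$$
L_m=\ln\frac{e(m+1)}{\tau},\qquad \delta_m=2\sqrt m\,L_m,
$$
and note that $\delta_m/m\to0$.

LEMMA 3.1. *Let the zeros in (2.1) be weighted Leja points for $\mathbf K=[a,b]$, and let $m\ge1$. Then*
$$
|\psi_m(z)|\le c^m\exp\big(mG(z)+\delta_m+1\big)\qquad\text{for all } z\in\mathbf C, \tag{3.3}
$$
$$
|\psi_m(z)|\ge c^m\exp\big(mG(z)-\delta_m\big)\qquad\text{if } G(z)\ge1/m. \tag{3.4}
$$

*Proof.* Translation and dilation preserve (3.2)–(3.4), so we may take $\mathbf K=[-2,2]$ and $c=1$. Write $z_i=\zeta_i+\bar\zeta_i$ with $|\zeta_i|=1$, and define the polynomials
$$
F_k(\zeta)=\zeta^k\psi_k(\zeta+\zeta^{-1})=\prod_{i=0}^{k-1}(1-\zeta_i\zeta)(1-\bar\zeta_i\zeta). \tag{3.5}
$$
Thus $|\psi_k(z)|=e^{kG(z)}|F_k(\zeta)|$ when $z$ and $\zeta$ are related by (3.1). The mean of $F_k$ over the unit circle is $F_k(0)=1$. Hence $\max_{\mathbf K}|\psi_k|\ge1$, and (3.2) gives
$$
|F_k(\zeta_k)|\ge\tau. \tag{3.6}
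$$

Let $r=m/(m+1)$, so that $r^m\ge e^{-1}$. For $|\xi|\le1$ we have
$$
|1-r\xi|^2-r|1-\xi|^2=(1-r)(1-r|\xi|^2)\ge0 .
$$
Applying this to the $2k$ factors in (3.5) yields
$$
|F_k(r\zeta)|\ge r^k|F_k(\zeta)|\ge e^{-1}|F_k(\zeta)|,\qquad |\zeta|\le1,\quad k\le m. \tag{3.7}
$$

For $|\zeta|\le1$, define vectors in the real sequence space $\ell^2$ by
$$
\phi(\zeta)=\Big(\sqrt{r^\nu/\nu}\;\operatorname{Re}(\zeta^\nu)\Big)_{\nu=1}^\infty,\qquad s_k=\sum_{i=0}^{k-1}\phi(\zeta_i),\qquad s_0=0 .
$$
The series $-\ln|1-\xi|=\sum_{\nu\ge1}\operatorname{Re}(\xi^\nu)/\nu$, valid for $|\xi|<1$, shows that $\|\phi(\zeta)\|^2\le-\ln(1-r)=\ln(m+1)$. Applied to the factors in (3.5), it also gives
$$
-\ln|F_k(r\zeta)|=\sum_{i=0}^{k-1}\sum_{\nu=1}^\infty\frac{r^\nu}{\nu}\,(\zeta_i^\nu+\bar\zeta_i^{\,\nu})\operatorname{Re}(\zeta^\nu)=2\langle s_k,\phi(\zeta)\rangle. \tag{3.8}
$$
It follows from (3.6)–(3.8) that, for $0\le k<m$,
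$$
\|s_{k+1}\|^2-\|s_k\|^2=\|\phi(\zeta_k)\|^2-\ln|F_k(r\zeta_k)|\le\ln(m+1)+\ln(e/\tau)=L_m .
$$
Summation gives $\|s_m\|^2\le mL_m$. Since also $\|\phi(\zeta)\|^2\le L_m$, the Cauchy–Schwarz inequality in (3.8) yields
$$
\big|\ln|F_m(r\zeta)|\big|\le\delta_m,\qquad|\zeta|\le1. \tag{3.9}
$$
Together with (3.7), this proves (3.3). If $G(z)\ge1/m$, then $|\zeta|\le e^{-1/m}\le r$, and (3.9) at the point $\zeta/r$ proves (3.4). $\square$

The next result is [5, Theorem 3.4], together with an explicit bound. The symbol $\lim$ used there has to be read as $\limsup$, as Example 4.2 shows.

THEOREM 3.2. *Let $A$, $v_1$, $\hat\lambda_j$ and $\hat u_j$ be as in Section 2. Let the shifts be weighted Leja points for $\mathbf K=[a,b]$, where $a<b$ and $b\ge\lambda_n$. Then, for $1\le j\le l$,*
$$
\limsup_{m\to\infty}\big(\operatorname{dist}\{\mathbf E_l(A,v_m^+),\hat u_j\}\big)^{1/m}\le
\begin{cases}
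\exp\big(G(\hat\lambda_{l+1})-G(\hat\lambda_j)\big),&\text{if }\hat\lambda_{l+1}<a,\\[4pt]
\exp\big(-G(\hat\lambda_j)\big),&\text{if }\hat\lambda_j\le a\le\hat\lambda_{l+1}.
\end{cases} \tag{3.10}
$$
*More precisely, let*
$$
q(z)=\prod_{1\le i\le l,\ i\ne j}\frac{z-\hat\lambda_i}{\hat\lambda_j-\hat\lambda_i},\qquad y=q(A)v_1-\hat u_j .
$$
*If $\hat\lambda_j<a$ and $m\ge1/G(\hat\lambda_j)$, then*
$$
\operatorname{dist}\{\mathbf E_l(A,v_m^+),\hat u_j\}\le\|y\|\exp\Big(m\big(G(\hat\lambda_{l+1})-G(\hat\lambda_j)\big)+2\delta_m+1\Big). \tag{3.11}
$$

*Proof.* If $\hat\lambda_j=a$, then the right-hand side of (3.10) equals $1$, and the bound holds because the distance is at most $\|\hat u_j\|$.

Let $\hat\lambda_j<a$. Since $\deg q<l$, the subspace (2.2) contains
$$
\frac{q(A)v_m^+}{\psi_m(\hat\lambda_j)}=\hat u_j+\frac{\psi_m(A)y}{\psi_m(\hat\lambda_j)} .
$$
By the choice of $q$, the vector $y$ is a linear combination of orthogonal eigenvectors with eigenvalues in $[\hat\lambda_{l+1},b]$. Therefore
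$$
\operatorname{dist}\{\mathbf E_l(A,v_m^+),\hat u_j\}\le\|y\|\max_{\hat\lambda_{l+1}\le x\le b}\frac{|\psi_m(x)|}{|\psi_m(\hat\lambda_j)|}.
$$
On this interval $G(x)\le G(\hat\lambda_{l+1})$. Applying (3.3) to the numerator and (3.4) to the denominator gives (3.11). Taking $m$th roots gives (3.10), because $\delta_m/m\to0$, and $G(\hat\lambda_{l+1})=0$ in the second case. $\square$

We remark that Lemma 3.1 and the inequality $\max_{\mathbf K}|\psi_m|\ge c^m$ from its proof also give the limit formula of [5, Theorem 3.3],
$$
\lim_{m\to\infty}\left(\frac{|\psi_m(x)|}{\max_{z\in\mathbf K}|\psi_m(z)|}\right)^{1/m}=\exp(G(x)),\qquad x<a .
$$

## 4. Examples.

The first two examples concern the existence of the limit in (3.10). The third concerns weight functions that vanish.

Example 4.1. In the setting of Theorem 3.2, assume that $\hat\lambda_{l+1}<a$ and $\hat u_{l+1}\ne0$. Then the limit exists and equality holds in (3.10). To see this, let
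$$
h=\sum_{i=1}^{l+1}\frac{\gamma_i}{\psi_m(\hat\lambda_i)}\,\frac{\hat u_i}{\|\hat u_i\|^2},\qquad
\gamma_i=\prod_{1\le k\le l+1,\ k\ne i}(\hat\lambda_i-\hat\lambda_k)^{-1}.
$$
For a polynomial $p$, the number $h^Tp(A)v_m^+=\sum_i\gamma_i\,p(\hat\lambda_i)$ is a divided difference of order $l$, and vanishes when $\deg p<l$. Thus $h$ is orthogonal to (2.2). Since $|\psi_m|$ is nonincreasing on $(-\infty,a)$, we obtain
$$
\operatorname{dist}\{\mathbf E_l(A,v_m^+),\hat u_j\}\ge\frac{|h^T\hat u_j|}{\|h\|}\ge d\,\frac{|\psi_m(\hat\lambda_{l+1})|}{|\psi_m(\hat\lambda_j)|},
$$
with $d>0$ independent of $m$. By Lemma 3.1, the $m$th root of the last expression tends to $\exp(G(\hat\lambda_{l+1})-G(\hat\lambda_j))$. $\square$

Example 4.2. Without additional assumptions, the limit can fail to exist in either case of (3.10). Take any weighted Leja points $z_k=2\cos t_k$, $0\le t_k\le\pi$, for $\mathbf K=[-2,2]$. The bound $\|s_m\|^2\le mL_m$, applied to the $\nu$th coordinate, and the inequality $r\ge1/2$ show that $m^{-1}\sum_{k<m}\cos\nu t_k\to0$ for every $\nu\ge1$. Cosine polynomials are dense in $C[0,\pi]$, so the $t_k$ are uniformly distributed in $[0,\pi]$. In particular, $\{z_k\}_{k\ge N}$ is dense in $\mathbf K$ for every $N$.

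This dense set is contained in both of the relatively open sets
$$
\bigcup_{m\ge N}\{x\in\mathbf K:|\psi_m(x)|>\tau/2\},\qquad\bigcup_{m\ge N}\{x\in\mathbf K:|\psi_m(x)|<2^{-m}\},
$$
because $|\psi_k(z_k)|\ge\tau$ and $\psi_{k+1}(z_k)=0$. By Baire's theorem, countably many dense open subsets of $\mathbf K$ have a common point. Hence some $x\in\mathbf K$ lies in both sets for every $N$, and for this $x$ the sequence $|\psi_m(x)|^{1/m}$ does not converge.

Now let $A=\operatorname{diag}(-3,\mu,x)$, $v_1=(1,0,1)^T$ and $l=j=1$. The choice $\mu=-5/2$ gives the first case of (3.10), and $\mu=-2$ gives the second. For both choices,
$$
\operatorname{dist}\{\mathbf E_1(A,v_m^+),\hat u_1\}=\frac{|\psi_m(x)|}{\big(\psi_m(-3)^2+\psi_m(x)^2\big)^{1/2}} .
$$
The $m$th root of the denominator tends to $\exp(G(-3))$ by Lemma 3.1. Therefore the $m$th root of the distance has no limit. $\square$

Example 4.3. The algorithms in [5] use weight functions $w(z)=|z-\theta|$ with $\theta\in\mathbf K$, which have no positive lower bound. Our proof uses the Leja property only through (3.6). On $\mathbf K=[-2,2]$, the mean value argument that precedes (3.6) applies to every monic polynomial. Hence, for $k\ge1$,
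$$
4|\psi_k(z_k)|\ge|z_k-\theta|\,|\psi_k(z_k)|=\max_{z\in\mathbf K}|(z-\theta)\psi_k(z)|\ge1 .
$$
Lemma 3.1 and Theorem 3.2 therefore hold for these weight functions with $\tau=1/4$. The point $\theta\in\mathbf K$ may change from step to step, provided that $\mathbf K$ stays fixed. $\square$

## 5. Conclusion.

The convergence theorem for the IRL method with Leja shifts, including the asymptotics of the Leja polynomials, follows from one telescoping sum, the Cauchy–Schwarz inequality and one Lagrange polynomial. The same argument gives the explicit bound (3.11) and admits the vanishing weight functions of Example 4.3. Like the original theorem, the result concerns a fixed interval. Intervals that keep changing during the iterations are not treated here.
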